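# The Exact Asymptotic Regret of Adaptive Linear-Quadratic Control: Entropy Regularization Explores Optimally When the Horizon Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading constant of the optimal regret for undiscounted linear-quadratic control (LQC) along a single trajectory. Both system matrices $(A,B)$ are unknown, $A\neq0$, and the noise is Gaussian. The cost matrices and the noise covariance are known and positive definite. For a known horizon $T$ and $k$ inputs, the local minimax regret is $(2+o(1))k\sqrt{cT}$, where $c$ is explicit in terms of the Riccati solution. Given a gain that stabilizes a known compact set of such systems, this value is attained uniformly on the set by running an entropy-regularized policy at an explicit temperature and then at temperature zero. Conversely, under a local prior, every asymptotically optimal learner must accumulate the exploration covariance that entropy regularization prescribes.

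If the horizon is unknown, the constant $2$ in the local Bayes regret rises to at least $3/\sqrt2$. A policy that overshoots the estimated gain approaches this bound when an effective state dimension is large relative to $k$. Policies that randomize around the current posterior-mean gain pay at least $4/\sqrt3$, whatever their temperature schedule.

## 1. Introduction

A reinforcement learning agent that controls an unknown system has to pay for what it learns. Actions that look best under the current estimate may reveal little, and informative actions are costly. Entropy regularization is a standard way to settle this trade-off. In LQC it selects a Gaussian policy whose covariance is proportional to the inverse curvature of the action-value function.

Guo, Li and Xu [6] showed that this policy can be computed quickly. They also showed that their iterative policy optimization (IPO) method converges super-linearly when initialized from a nearby environment. Their theorems assume exact policy evaluation, so they do not test the reason for regularizing, which is to collect information.

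Is the regularized policy the right way to explore? Rates cannot decide this, because isotropic noise already gives regret of the optimal order $\sqrt T$ [14, 17]. The answer lies in the leading constant.

**Our work.** We study undiscounted LQC with Gaussian noise of known covariance $W$, known costs, and fully unknown $(A,B)$ with $A\ne0$. Let $P$ be the Riccati solution, let $S$ be the stationary state covariance under optimal control, and put
$$H=R+B^\top PB,\qquad c=\operatorname{Tr}\big(PWP(S-W)\big).$$

1. For a known horizon, the local minimax regret is asymptotic to $2k\sqrt{cT}$. Given a common stabilizing gain, one entropy-regularized algorithm attains this value on a whole compact set of systems (Theorems 4.2 and 4.3). This also gives the leading term of the Bayesian dual control problem [4] for every continuous prior density on that set (Corollary 4.4).
2. Under a local prior, the exploration covariance of every asymptotically optimal learner is asymptotic to $\sqrt{cT}\,H^{-1}$ (Theorem 4.3). This is the total covariance injected by regularized policies whose temperatures sum to $2\sqrt{cT}$.
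3. Without knowledge of the horizon, the local Bayes constant $2$ becomes at least $3/\sqrt2$. This is sharp as $d/k\to\infty$, where $d$ is an effective state dimension. Randomizing around the posterior-mean gain costs at least $4/\sqrt3$, and is strictly suboptimal once $d\ge10(k+1)$ (Theorem 5.1).

For fixed $d$, the unknown-horizon constant is determined only up to an explicit factor.

The lower bounds rest on regressing the learner's actions on its states. This splits the regret exactly into an exploration cost and the squared error of the fitted gain. We then integrate by parts in the posterior, along directions determined by the fitted gain. In those directions the observed information is given by the exploration covariance alone, so the two parts of the regret can be added without loss.

**Related works of regret in adaptive LQC.** Regret of order $\sqrt T$, up to logarithms, was obtained in [1, 12]. Simchowitz and Foster [14] found the optimal dependence on the dimensions. Their lower bound uses the perturbations that are invisible under optimal feedback, which go back to Polderman [13]. Ziemann and Sandberg [19] derived local minimax lower bounds with system-theoretic constants from the van Trees inequality [5]. We use both ideas. Wang and Janson [16] computed exact asymptotics for one family of noisy certainty-equivalent algorithms. Liu [11] characterized when structured models have logarithmic or square-root regret. These works do not give matching leading constants.

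Two works are closer to our known-horizon result. Colin, Hjalmarsson and Bombois [2] found, in an approximate model of regret, that any exploration should take place at the start. The recent paper [20] proves a sharp local minimax constant for a residualized scalar observation experiment and studies front-loaded and tapered probing there. We treat the full multivariable closed loop, in which the shape of the exploration covariance must also be chosen.

**Related works of entropy regularization.** Gaussian exploration was derived from entropy regularization for continuous-time LQC in [18] and for discounted discrete-time LQC in [6]. Szpruch, Treetanthiploet and Zhang [15] obtained square-root regret in an episodic continuous-time model by scheduling the regularizer. Here the regularized covariance is singled out by the unregularized regret, among all learning policies.

**Related works of learning with an unknown horizon.** A strict gap between fixed-time and anytime constants is known for prediction with two experts [8]. In dynamic pricing, information is measured by the dispersion of prices around their running average and can be obtained by moving away from that average [3, 10]. Our exploration covariance and overshooting policy are matrix counterparts of those ideas.

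**Notations and organization.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $Y_+$ for the positive part of a symmetric matrix. A matrix is *stable* if its spectral radius is below one. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The notation $Y=O_*(b)$ means that $(\mathbb E|Y|^r)^{1/r}\le C_rb$ for every $1\le r<\infty$, uniformly over the systems considered.

Section 2 formulates the problem and Section 3 collects the basic estimates. Sections 4 and 5 treat known and unknown horizons. All lemmas are proved in Section 6.

## 2. Adaptive LQC Problem and Regularized Policy

### 2.1. Problem Formulation

**Dynamics and policies.** The state $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^k$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
with i.i.d. $w_t\sim\mathcal N(0,W)$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. The matrices $Q,R,W\succ0$ are known and $\theta=(A,B)$ is unknown.

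Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$, the earlier controls, and the learner's earlier randomization. A *policy* draws $u_t$ from a distribution determined by $\mathcal F_t$.

For $\theta$ in the open set $\mathcal S$ of stabilizable pairs, define
$$
\begin{gathered}
P=Q+K^\top RK+F^\top PF,\qquad H=R+B^\top PB,\\
K=H^{-1}B^\top PA,\qquad F=A-BK,\qquad S=FSF^\top+W,
\end{gathered}
$$
where $P\succ0$ is the stabilizing Riccati solution. These matrices are smooth functions of $\theta\in\mathcal S$.

**Regret.** Define
$$\operatorname{Reg}^\pi_T(\theta)=\mathbb E\Big[\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T\Big]-T\operatorname{Tr}(PW).$$
Completing the square gives
$$\operatorname{Reg}^\pi_T(\theta)=\mathbb E D_T,\qquad D_T=\sum_{t<T}(u_t+Kx_t)^\top H(u_t+Kx_t).\tag{2.1}$$
For a prior density $\mu$, put $\operatorname{Reg}^\pi_T(\mu)=\int\operatorname{Reg}^\pi_T(\theta)\mu(\theta)\,d\theta$.

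**Remark 2.1** (Terminal cost). Let $\operatorname{Reg}'_T\le\operatorname{Reg}_T$ be the regret without the terminal cost. The optimal $m$-step cost matrix $P_m$ converges to $P$ exponentially, locally uniformly in $\theta$. Bounding the cost of the last $m$ steps from below gives
$$\operatorname{Reg}'_T\ge\operatorname{Reg}_{T-m}-m\operatorname{Tr}(PW)-\|P-P_m\|\,\mathbb E|x_{T-m}|^2.$$
Also $\sigma_{\min}(Q)\mathbb E|x_{T-m}|^2\le\operatorname{Reg}'_T+T\operatorname{Tr}(PW)$. Taking $m=\lceil\log^2T\rceil$ shows that the leading constants below hold for both definitions.

### 2.2. Regularized Policy and the Regret Constant

Adding $\tau\log\pi(u|x)$ to the summand in (2.1) and minimizing its expectation over $\pi(\cdot|x)$ gives
$$\pi^\tau_\theta(\cdot|x)=\mathcal N\Big(-Kx,\ \frac\tau2H^{-1}\Big).\tag{2.2}$$
This is the policy of [6, Theorem 2.1] with discount factor one. We call $\tau$ its temperature.

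The perturbation $\theta+(\Delta K,\Delta)$, with $\Delta\in\mathbb R^{n\times k}$, cannot be detected while playing $u=-Kx$. It nevertheless changes the optimal gain. The following formula appears in [14].

**Lemma 2.2** (Sensitivity of the gain). *The derivative of $K(\cdot)$ at $\theta\in\mathcal S$ in the direction $(\Delta K,\Delta)$ is $H^{-1}\Delta^\top PF$.*

Define
$$N=S^{1/2}F^\top PWPFS^{1/2},\qquad c=\operatorname{Tr}N=\operatorname{Tr}\big(PWP(S-W)\big),\qquad d=\frac{c^2}{\operatorname{Tr}N^2}.$$
Since $A=(I+BR^{-1}B^\top P)F$, we have $c>0$ exactly when $A\ne0$. In that case $1\le d\le n$.

## 3. Analysis of Regret and Information

**Fitted gain and exploration covariance.** For $t>n$, let
$$X_t=\sum_{r<t}x_rx_r^\top,\qquad \bar K_t=-\Big(\sum_{r<t}u_rx_r^\top\Big)X_t^{-1},\qquad \Lambda_t=\sum_{r<t}(u_r+\bar K_tx_r)(u_r+\bar K_tx_r)^\top.$$
Each new state has a conditional density, so $X_t\succ0$ almost surely. We call $\Lambda_t$ the *exploration covariance*. It measures the part of the actions that no single linear feedback explains.

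**Lemma 3.1** (Regret decomposition). *For every policy and $t>n$,*
$$D_t=\operatorname{Tr}(H\Lambda_t)+\operatorname{Tr}\big(H(\bar K_t-K)X_t(\bar K_t-K)^\top\big).\tag{3.1}$$
*If $s>n$ and $t\ge s+n$, then*
$$\Lambda_t-\Lambda_s\succeq(\bar K_t-\bar K_s)\big[X_s+X_s(X_t-X_s)^{-1}X_s\big](\bar K_t-\bar K_s)^\top.\tag{3.2}$$

**Local priors.** Fix $\theta_0\in\mathcal S$ with $A_0\neq0$, and write $P_0,H_0,K_0,c_0,\dots$ for the values at $\theta_0$. Let
$$\mu_\varepsilon(\theta)=\mu_{\theta_0,\varepsilon}(\theta)\ \propto\ \big(1-|\theta-\theta_0|^2/\varepsilon^2\big)_+^4.$$
A *local sequence* consists of integers $T\to\infty$, radii $\varepsilon\to0$ with $\varepsilon^4T\to\infty$, and an arbitrary policy for each $T$. Along a local sequence, $\mathbb P$ and $\mathbb E$ include the draw $\theta\sim\mu_\varepsilon$.

**Lemma 3.2** (State covariance). *Along a local sequence, fix $a\ge1$, let $t=\lceil aT\rceil$, and suppose $\mathbb ED_t=O(\sqrt T)$. For each $\eta>0$, with probability $1-O(T^{-1/2})$,*
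$$\|X_t/t-S_0\|\le\eta\qquad\text{and}\qquad\max_{r<t}|x_r|^2\le\eta T.$$

Equip gains with the inner product $\langle E,E'\rangle_0=\operatorname{Tr}(H_0ES_0E'^\top)$ and its norm $\|\cdot\|_0$. Choose $C_K>0$ such that $\|K(\theta)-K_0\|_0\le C_K|\theta-\theta_0|$ near $\theta_0$. Let $\tilde K_t$ be the projection of $\bar K_t$ onto the ball $\{E:\|E-K_0\|_0\le2C_K\varepsilon\}$, and let $\kappa_t=\mathbb E[K(\theta)|\mathcal F_t]$. Put
$$
\begin{gathered}
M_t=H_0^{1/2}\Lambda_tH_0^{1/2}/\sqrt T,\qquad \ell(t)=\mathbb E\operatorname{Tr}M_t,\\
q(t)=\sqrt T\,\mathbb E\|\tilde K_t-K(\theta)\|_0^2,\qquad p(t)=\sqrt T\,\mathbb E\|\kappa_t-K(\theta)\|_0^2 .
\end{gathered}
$$
Since $\tilde K_t$ is $\mathcal F_t$-measurable, $q(t)\ge p(t)$.

**Lemma 3.3** (Cost, information and movement). *Under the assumptions of Lemma 3.2, for fixed $\delta>0$,*
$$\mathbb ED_t/\sqrt T\ge\ell(t)+a\,q(t)-o(1),\tag{3.3}$$
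$$p(t)\ge c_0\,\mathbb E\operatorname{Tr}\big[(M_t+\delta I)^{-1}\big]-o(1).\tag{3.4}$$
*If $s=\lceil bT\rceil$ with fixed $1\le b<a$, then*
$$\ell(t)-\ell(s)\ge\frac{ab}{a-b}\sqrt T\,\mathbb E\|\tilde K_t-\tilde K_s\|_0^2-o(1).\tag{3.5}$$

**One epoch of a Gaussian policy.** An *epoch* consists of $m$ steps of $u_t=-Gx_t+\Sigma^{1/2}\zeta_t$. Here the $\zeta_t\sim\mathcal N(0,I)$ are fresh, and $G$ and $\Sigma\succeq0$ are chosen at the start of the epoch.

Put $z_t=(x_t,\zeta_t)$. Let $(\hat F,\hat L)$ be the coefficients of the least-squares regression of $x_{t+1}$ on $z_t$ over the epoch. Set them to zero unless $m^{-1}\sum z_tz_t^\top\succeq\frac12\operatorname{diag}(W,I)$. Let $S_{G,\Sigma}$ be the stationary state covariance of this policy.

**Lemma 3.4** (One epoch). *Suppose that $(\theta,G,\Sigma)$ lies in a fixed compact set on which $A-BG$ is stable, and that the initial state is $O_*(1)$. Then the states of the epoch are $O_*(1)$, and*
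$$\frac1m\sum z_tz_t^\top=\operatorname{diag}(S_{G,\Sigma},I)+O_*(m^{-1/2}),\qquad \frac1m\sum w_tz_t^\top=O_*(m^{-1/2}),$$
$$(\hat F,\hat L)-(A-BG,\ B\Sigma^{1/2})=\frac1m\sum w_t\big(x_t^\top S_{G,\Sigma}^{-1},\ \zeta_t^\top\big)+O_*(m^{-1}).\tag{3.6}$$
*The regret incurred in the epoch is*
$$m\,\mathbb E\Big[\operatorname{Tr}\big(H(G-K)S_{G,\Sigma}(G-K)^\top\big)+\operatorname{Tr}(H\Sigma)\Big]+O(1).\tag{3.7}$$

## 4. Entropy-Regularized Exploration with a Known Horizon

**Assumption 4.1.** The learner knows a compact set $\Theta$ containing $\theta$, and a gain $K_{\rm s}$, such that $A\ne0$ and $A-BK_{\rm s}$ is stable for every $(A,B)\in\Theta$.

This holds on a small ball around $\theta_0$, with the transferred gain $K_{\rm s}=K_0$.

Fix a compact neighborhood $\Theta'$ of $\Theta$ with the same properties. An epoch with $\Sigma\succ0$ yields the model estimate $\hat B=\hat L\Sigma^{-1/2}$, $\hat A=\hat F+\hat BG$. An estimate outside $\Theta'$ is replaced by a fixed point of $\Theta$.

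**Algorithm ERE** (entropy-regularized exploration).

1. Run $\mathcal N(-K_{\rm s}x,I)$ for $m_0=\lceil T^{2/5}\rceil$ steps, obtaining the estimate $\theta^{(1)}$.
2. Run the regularized policy $\pi^\tau_{\theta^{(1)}}$ for $m_1=\lceil T^{4/5}\rceil$ steps at temperature $\tau=2\sqrt{c(\theta^{(1)})T}/m_1$, obtaining the estimate $\theta^{(2)}$.
3. Play $u=-K(\theta^{(2)})x$ until time $T$.

If $|x_t|>T$ ever occurs, play $u=-K_{\rm s}x$ from then on.

**Theorem 4.2** (Regret of ERE). *Under Assumption 4.1, uniformly in $\theta\in\Theta$,*
$$\operatorname{Reg}_T^{\rm ERE}(\theta)=2k\sqrt{c(\theta)T}+O(T^{2/5}).$$

**Theorem 4.3** (Lower bound and necessity of the regularized covariance). *Let $\theta_0\in\mathcal S$ with $A_0\ne0$. Along every local sequence,*
$$\liminf\ \operatorname{Reg}_T(\mu_\varepsilon)/\sqrt T\ \ge\ 2k\sqrt{c_0}.$$
*If $\operatorname{Reg}_T(\mu_\varepsilon)/\sqrt T\to2k\sqrt{c_0}$, then*
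$$\mathbb E\,\big\|\Lambda_T/\sqrt T-\sqrt{c_0}\,H_0^{-1}\big\|\to0.$$

**Corollary 4.4** (Minimax and Bayes regret). *As $T\to\infty$:*

*(a) If $\theta_0\in\mathcal S$, $A_0\ne0$, $\varepsilon_T\to0$ and $\varepsilon_T^4T\to\infty$, then*
$$\inf_\pi\sup_{|\theta-\theta_0|\le\varepsilon_T}\operatorname{Reg}_T^\pi(\theta)\sim2k\sqrt{c_0T}.$$

*(b) Under Assumption 4.1, if $\Theta$ is the closure of its interior, then*
$$\inf_\pi\sup_{\theta\in\Theta}\operatorname{Reg}_T^\pi(\theta)\sim2k\sqrt T\,\max_\Theta\sqrt c.$$

*(c) Under Assumption 4.1, for every continuous density $\mu$ supported in $\Theta$,*
$$\inf_\pi\operatorname{Reg}_T^\pi(\mu)\sim2k\sqrt T\int\sqrt{c(\theta)}\,\mu(\theta)\,d\theta.$$

*Proof (of Theorem 4.2).* Choose $\eta>0$ such that, whenever $\theta\in\Theta$ and $|\theta'-\theta|\le\eta$, we have $\theta'\in\Theta'$ and $K(\theta')$ stabilizes $\theta$.

First consider an auxiliary process without the final safeguard, in which any raw estimate farther than $\eta$ from $\theta$ is replaced by $\theta$. Lemma 3.4 applies to its three phases. The moment bounds below show that a replacement has probability $O(T^{-r})$ for every $r$, so replacements do not affect the expansions.

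Phase 1 has regret $O(T^{2/5})$ and gives $\theta^{(1)}-\theta=O_*(T^{-1/5})$.

Write $c_1,H_1$ for the values at $\theta^{(1)}$. In Phase 2 we have $m_1\Sigma=\sqrt{c_1T}H_1^{-1}$. By (3.7), the regret of this phase is
$$\sqrt T\,\mathbb E\big[\sqrt{c_1}\operatorname{Tr}(HH_1^{-1})\big]+O(m_1T^{-2/5})=k\sqrt{cT}+O(T^{2/5}).$$

Let $\Delta=m_1^{-1}\sum w_t\zeta_t^\top\Sigma^{-1/2}$, summed over Phase 2. Since $\|\Sigma^{-1/2}\|=O(T^{3/20})$, Lemma 3.4 gives $\Delta=O_*(T^{-1/4})$ and
$$\theta^{(2)}-\theta=(\Delta K(\theta^{(1)}),\Delta)+O_*(T^{-2/5})=(\Delta K,\Delta)+O_*(T^{-2/5}).$$
Lemma 2.2 and Taylor's formula then give
$$K(\theta^{(2)})-K=H^{-1}\Delta^\top PF+O_*(T^{-2/5}).\tag{4.1}$$
Conditionally on Phase 1, the mean of $\Delta^\top Y\Delta$ is $\operatorname{Tr}(YW)(m_1\Sigma)^{-1}$ for every fixed $Y$. Take $Y=PFSF^\top P$, for which $\operatorname{Tr}(YW)=c$. The stationary covariance in Phase 3 is $S+O_*(T^{-1/4})$. By (3.7) and (4.1), the regret of Phase 3 is
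$$(T-m_0-m_1)\,\mathbb E\frac{c\operatorname{Tr}(H^{-1}H_1)}{\sqrt{c_1T}}+O(T^{7/20})=k\sqrt{cT}+O(T^{7/20}).$$
This proves the formula for the auxiliary process.

Its states are $O_*(1)$, so it agrees with ERE outside an event of probability $O(T^{-r})$ for every $r$. Under ERE all gains and covariances are bounded, and the safeguard gives
$$D_T\le CT\big(T+\max_{t<T}|w_t|+\max_{t<T}|\zeta_t|\big)^2.$$
Thus $D_T$ has $L^2$ norm $O(T^3)$ in both processes. By the Cauchy–Schwarz inequality, their regrets differ by $o(1)$. ∎

*Proof (of Theorem 4.3).* We may restrict to a subsequence with $\mathbb ED_T=O(\sqrt T)$. Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $M_T+\delta I$. By (3.3), (3.4) and $q\ge p$,
$$
\begin{aligned}
\frac{\mathbb ED_T}{\sqrt T}&\ge\mathbb E\sum_i\Big(\sigma_i-\delta+\frac{c_0}{\sigma_i}\Big)-o(1)\\
&=2k\sqrt{c_0}-k\delta+\mathbb E\sum_i\frac{(\sigma_i-\sqrt{c_0})^2}{\sigma_i}-o(1).
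\end{aligned}\tag{4.2}
$$
Letting $\delta\downarrow0$ proves the lower bound.

If the bound is attained, the last expectation in (4.2) has upper limit at most $k\delta$. By (3.3), $\mathbb E\sum_i\sigma_i$ is bounded. The Cauchy–Schwarz inequality therefore gives $\limsup\mathbb E\sum_i|\sigma_i-\sqrt{c_0}|=O(\sqrt\delta)$. Since $\delta$ is arbitrary, $M_T\to\sqrt{c_0}I$ in $L^1$. ∎

*Proof (of Corollary 4.4).* The upper bounds follow from Theorem 4.2 and the continuity of $c$. The lower bounds in (a) and (b) follow from Theorem 4.3, since a supremum dominates an average.

For (c), take $\varepsilon=T^{-1/8}$ and let $\mu^-(\theta_0)$ be the minimum of $\mu$ on the $\varepsilon$-ball around $\theta_0$. Then
$$\mu(\theta)\ge\int\mu^-(\theta_0)\mu_{\theta_0,\varepsilon}(\theta)\,d\theta_0,$$
and $\mu^-\to\mu$ pointwise. Apply Fatou's lemma, and Theorem 4.3 at each $\theta_0$ with $\mu(\theta_0)>0$. ∎

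**Remark 4.5** (Comparison to isotropic exploration). Suppose $\Lambda_T/\sqrt T\to sI$ in probability for some $s>0$. Then (4.2) gives a constant of at least $2\sqrt{c_0\operatorname{Tr}H_0\operatorname{Tr}H_0^{-1}}$. For fixed $k\ge2$, its ratio to the optimum tends to infinity with the condition number of $H_0$.

**Remark 4.6** (Transfer learning). Suppose the target system is within distance $\varepsilon_T\to0$ of a known source $\theta_0$. If $\varepsilon_T\ll T^{-1/4}$, playing $K_0$ throughout has regret $O(\varepsilon_T^2T+1)=o(\sqrt T)$ by (3.7). If $\varepsilon_T\gg T^{-1/4}$, Corollary 4.4(a) shows that the source does not lower the leading constant at all. Thus $T^{-1/4}$ is the threshold for a first-order statistical benefit from transfer.

## 5. Learning with an Unknown Horizon

Now one policy must serve every horizon. Define
$$\mathsf C_\varepsilon=\inf_\pi\ \limsup_{T\to\infty}\ \operatorname{Reg}_T^\pi(\mu_\varepsilon)/\sqrt T.$$
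Call a policy *centered* if $\mathbb E[u_t|\mathcal F_t]=-\kappa_tx_t$ for all $t$. Examples are the Gaussian policies $\mathcal N(-\kappa_tx,\Sigma_t)$ with any adapted covariance schedule, and Thompson sampling with a fresh posterior draw at every step. Let $\mathsf C_\varepsilon^{\rm cen}$ be the same infimum over centered policies.

**Theorem 5.1** (Price of an unknown horizon). *Let $\theta_0\in\mathcal S$ with $A_0\ne0$. Then*
$$\frac3{\sqrt2}\ \le\ \liminf_{\varepsilon\downarrow0}\frac{\mathsf C_\varepsilon}{k\sqrt{c_0}}\ \le\ \limsup_{\varepsilon\downarrow0}\frac{\mathsf C_\varepsilon}{k\sqrt{c_0}}\ \le\ \frac3{\sqrt2}\Big(1+\frac5{18}\sqrt{\frac{k+1}{d_0}}\Big),$$
*and*
$$\liminf_{\varepsilon\downarrow0}\frac{\mathsf C^{\rm cen}_\varepsilon}{k\sqrt{c_0}}\ \ge\ \frac4{\sqrt3}.$$

The upper bound is below $4/\sqrt3$ when $d_0\ge10(k+1)$. Large values of $d_0$ do occur. For $A_0=\frac12I$, $B_0=(I_k,0)^\top$ and identity matrices $Q,R,W$, the largest eigenvalue of $N$ has multiplicity at least $n-k$, so $d_0\ge n-k$.

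Throughout this section, $\rho\in(1,5/3]$, $h=1-1/\rho$ and $\beta=5/2$. Thus $\beta h\le1$.

### 5.1. Lower Bounds

To be efficient at every horizon, the fitted gain must follow the moving posterior mean. By (3.5), moving the fitted gain uses exploration covariance. We quantify this conflict on a geometric time grid.

Consider a local sequence with
$$\mathbb ED_t\le\alpha\sqrt t\quad\text{for all }t\ge T,\tag{5.1}$$
and put $t_j=\lceil\rho^jT\rceil$. By (3.3) and a diagonal argument, we may assume that for every $j\ge0$,
$$\rho^{-j/2}\ell(t_j)\to\ell_j,\qquad\rho^{j/2}q(t_j)\to q_j,\qquad\rho^{j/2}p(t_j)\to p_j.$$
Then (3.3) gives $\ell_j+q_j\le\alpha$, and $p_j\le q_j$. Jensen's inequality in (3.4), followed by $\delta\downarrow0$, gives $p_j\ell_j\ge k^2c_0$.

Let $\bar\ell,\bar q,\bar p$ be limits of the Cesàro means in $j$ along a common subsequence. By the Cauchy–Schwarz inequality,
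$$\bar\ell+\bar q\le\alpha,\qquad\bar p\,\bar\ell\ge k^2c_0.\tag{5.2}$$

**Lemma 5.2** (Tracking inequalities). *Under (5.1), as $\rho\downarrow1$,*
$$\alpha\ge\tfrac9{10}\bar\ell+\tfrac54\bar p-o(1).$$
*If the policies are centered, then $\alpha\ge\bar\ell+\frac43\bar p-o(1)$.*

*Proof (of the lower bounds in Theorem 5.1).* Let $\alpha>\liminf_{\varepsilon\downarrow0}\mathsf C_\varepsilon$. There are radii $\varepsilon\to0$ and policies whose upper limits are below $\alpha$. For each radius, choose $T\ge\varepsilon^{-5}$ so large that (5.1) holds. Lemma 5.2 and (5.2) give
$$\alpha\ge2\sqrt{9/8}\,k\sqrt{c_0}=\frac3{\sqrt2}k\sqrt{c_0}.$$
For centered policies, the same argument gives $\alpha\ge2\sqrt{4/3}\,k\sqrt{c_0}$. ∎

### 5.2. The Overshooting Policy

Let $\Theta$ be the closed $\varepsilon$-ball around $\theta_0$. Since $F_0^\top P_0F_0\prec P_0$, we can take $\varepsilon$ so small that $\Theta\subset\mathcal S$, $A\neq0$ on $\Theta$, and
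$$\sup\|P_0^{1/2}(A-BG)P_0^{-1/2}\|<1.\tag{5.3}$$
The supremum is over $\theta\in\Theta$ and gains with $|G-K_0|\le4\max_\Theta|K-K_0|$.

In this subsection, put $t_j=\lceil\rho^j/(\rho-1)\rceil$, $m_j=t_{j+1}-t_j$, and $\lambda(\theta)=5\sqrt{c(\theta)/18}$. The policy plays $u=-K_0x$ before time $t_0$. It maintains an averaged gain $G_j$, an averaged closed-loop estimate $\bar F_j$, and an estimate $\hat B_j$, initialized at $(K_0,F_0,B_0)$. For $j\geq0$ it proceeds as follows.

1. Let $\hat\theta_j$ be the projection of $(\bar F_j+\hat B_jG_j,\hat B_j)$ onto $\Theta$. Write $\hat K_j,\hat H_j,\hat S_j,\hat\lambda_j$ for the values at $\hat\theta_j$.

2. Overshoot the estimated gain by setting $E_j=\beta(\hat K_j-G_j)$ and $K^{(j)}=G_j+E_j$.

3. Compute the target information and the information supplied by the change of gain:
$$\Gamma_j=\hat\lambda_j(\sqrt\rho-1)\sqrt{t_j}\,\hat H_j^{-1},\qquad\Phi_j=ht_jE_j\hat S_jE_j^\top.$$
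Inject noise only to cover the shortfall:
$$m_j\Sigma_j=\hat H_j^{-1/2}\big(\hat H_j^{1/2}(\Gamma_j-\Phi_j)\hat H_j^{1/2}\big)_+\hat H_j^{-1/2}.$$
Then $m_j\Sigma_j\preceq\Gamma_j\preceq\Omega_j$, where $\Omega_j=\Phi_j+m_j\Sigma_j$.

4. Run an epoch of length $m_j$ with $(K^{(j)},\Sigma_j)$, obtaining $(\hat F_j,\hat L_j)$. With a fresh standard Gaussian $Z_j\in\mathbb R^{n\times k}$, set
$$b_j=\big[ht_j(\bar F_j-\hat F_j)\hat S_jE_j^\top+m_j\hat L_j\Sigma_j^{1/2}\big]\Omega_j^{-1}+W^{1/2}Z_j(\Gamma_j^{-1}-\Omega_j^{-1})^{1/2}.$$
This is an estimate of $B$. Its last term discards surplus information, which simplifies the analysis.

5. Update
$$
\begin{gathered}
G_{j+1}=(1-h)G_j+hK^{(j)},\qquad\bar F_{j+1}=(1-h)\bar F_j+h\hat F_j,\\
\hat B_{j+1}=\rho^{-1/2}\hat B_j+(1-\rho^{-1/2})b_j.
\end{gathered}
$$

Define the normalized errors
$$a_j=t_j^{1/4}H^{1/2}(\hat K_j-K)S^{1/2},\qquad y_j=t_j^{1/4}H^{1/2}(\hat K_j-G_j)S^{1/2}.$$

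**Lemma 5.3** (Limit of the overshooting policy). *Fix $\varepsilon$ and $\rho$ as above, and let $\theta\sim\mu_\varepsilon$. The states are $O_*(1)$, and $\hat\theta_j-\theta$ and $G_j-K$ are $O_*(t_j^{-1/4})$. Moreover, $(\theta,a_j,y_j)$ converges in law to a triple $(\theta,a,y)$. Given $\theta$, the rows of $a$ and $y$ are independent centered Gaussian vectors, with covariance $N/\lambda$ for $a$ and $vN/\lambda$ for $y$, where*
$$v=\frac{\sqrt\rho-1}{1-\sqrt\rho\,(1-\beta h)^2}.$$

*Proof (of the upper bound in Theorem 5.1).* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $N/c$. Given $\theta$, the matrix $yy^\top$ has the law of $(vc/\lambda)\Upsilon$, where $\Upsilon=\sum_i\nu_i\gamma_i\gamma_i^\top$ with i.i.d. $\gamma_i\sim\mathcal N(0,I_k)$.

We have $K^{(j)}-K=(\hat K_j-K)+(\beta-1)(\hat K_j-G_j)$. By (3.7) and Lemma 5.3, whose moment bounds give uniform integrability, the Bayes regret of epoch $j$ divided by $\sqrt{t_j}$ converges to
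$$e(\rho)=\mathbb E\Big[(\rho-1)\frac{kc}\lambda\big(1+(\beta-1)^2v\big)+\operatorname{Tr}\Big(\lambda(\sqrt\rho-1)I-\frac{h\beta^2vc}{\lambda}\Upsilon\Big)_+\Big].$$
Regret is nondecreasing in time, so summing over epochs gives $\mathsf C_\varepsilon\le e(\rho)/(1-\rho^{-1/2})$.

As $\rho\downarrow1$, we have $v\to1/(4\beta-1)=1/9$. Since $\lambda^2=25c/18$, dominated convergence yields
$$\mathsf C_\varepsilon\le\mathbb E\Big[\frac{5kc}{2\lambda}+\lambda\operatorname{Tr}(I-\Upsilon)_+\Big].$$
Given $\theta$, the matrix $\Upsilon$ has mean $I$, and $|\Upsilon-I|^2$ has mean $k(k+1)/d$. The mean of $\operatorname{Tr}(I-\Upsilon)_+$ is therefore half the mean nuclear norm of $\Upsilon-I$, and is at most $\frac k2\sqrt{(k+1)/d}$. Consequently,
$$\mathsf C_\varepsilon\le\frac{3k}{\sqrt2}\int\sqrt c\,\Big(1+\frac5{18}\sqrt{\frac{k+1}d}\Big)\mu_\varepsilon(\theta)\,d\theta.$$
Let $\varepsilon\downarrow0$. ∎

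## 6. Detailed Proofs

### 6.1. Proofs in Section 2

#### 6.1.1. Proof of Lemma 2.2

Let $\theta_s=(A_s,B_s)=\theta+s(\Delta K,\Delta)$. The gain $K$ has closed loop $F$ and cost matrix $P$ in every model $\theta_s$. Hence $P(\theta_s)\preceq P$, with equality at $s=0$, and the derivative of $P(\theta_s)$ vanishes there. Differentiating
$$RK(\theta_s)=B_s^\top P(\theta_s)\big(A_s-B_sK(\theta_s)\big)$$
at $s=0$ gives $RK'=\Delta^\top PF-B^\top PBK'$. ∎

### 6.2. Proofs in Section 3

#### 6.2.1. Proof of Lemma 3.1

Put $v_r=u_r+\bar K_tx_r$. The normal equation $\sum_{r<t}v_rx_r^\top=0$ gives (3.1).

Let $E=\bar K_t-\bar K_s$. The normal equations at times $s$ and $t$ give
$$\sum_{r<s}v_rv_r^\top=\Lambda_s+EX_sE^\top,\qquad\sum_{s\le r<t}v_rx_r^\top=-EX_s.$$
By the second identity and the matrix Cauchy–Schwarz inequality,
$$\sum_{s\le r<t}v_rv_r^\top\succeq EX_s(X_t-X_s)^{-1}X_sE^\top.$$
Adding the first identity proves (3.2). ∎

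#### 6.2.2. Proof of Lemma 3.2

Write $x_r=x'_r+x''_r$, where both parts start at zero and
$$x'_{r+1}=Fx'_r+w_r,\qquad x''_{r+1}=Fx''_r+B(u_r+Kx_r).$$
The powers of $F$ decay exponentially, uniformly near $\theta_0$. Young's convolution inequality gives $\sum_{r<t}|x''_r|^2\le CD_t$. By Markov's inequality, for each $\eta'>0$ this sum exceeds $\eta'T$ with probability $O(T^{-1/2})$.

Given $\theta$, the process $x'$ is Gaussian with exponentially decaying covariances. Hence
$$\mathbb E\Big|\frac1t\sum_{r<t}x'_rx_r'^\top-S\Big|^2=O(1/T),\qquad \mathbb E|x'_r|^4=O(1).$$
Outside an event of probability $O(1/T)$, the displayed average is within $\eta'$ of $S$ and $\max_{r<t}|x'_r|^2\le\eta'T$. Finally, $S=S_0+O(\varepsilon)$. Bound the cross terms in $X_t$ by the Cauchy–Schwarz inequality and take $\eta'$ small. ∎

#### 6.2.3. Proof of Lemma 3.3

*Proof of (3.3) and (3.5).* Fix a small $\eta>0$. Eventually $H(\theta)\succeq(1-\eta)H_0$. By Lemma 3.2, $X_t\succeq(1-\eta)tS_0$ on an event $\mathcal A$ of probability $1-O(T^{-1/2})$. The projection is nonexpansive and fixes $K(\theta)$, so (3.1) gives
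$$D_t\ge(1-\eta)\sqrt T\operatorname{Tr}M_t+(1-\eta)^2t\,\|\tilde K_t-K(\theta)\|_0^2\,\mathbf 1_{\mathcal A}.$$
Since $\|\tilde K_t-K(\theta)\|_0=O(\varepsilon)$, removing the indicator changes the expectation by $O(\varepsilon^2\sqrt T)$. Thus $\ell(t)$ and $q(t)$ are bounded, and (3.3) follows as $\eta\downarrow0$.

Similarly, with probability $1-O(T^{-1/2})$ the bracket in (3.2) dominates $(1-\eta)T\frac{ab}{a-b}S_0$. Also $\|\tilde K_t-\tilde K_s\|_0$ is $O(\varepsilon)$ and is at most $\|\bar K_t-\bar K_s\|_0$. The same removal of the indicator proves (3.5).

*Proof of (3.4).* The policy cancels from Bayes' formula. The posterior density given $\mathcal F_t$ is therefore
$$f(\theta)\ \propto\ \mu_\varepsilon(\theta)\exp\Big(-\frac12\sum_{r<t}\big|W^{-1/2}(x_{r+1}-Ax_r-Bu_r)\big|^2\Big).$$
It is $C^2$ with compact support. Write $\mathbb E_t$ for the posterior expectation.

Let $\mathcal G=\{\bar K_t=\tilde K_t\}\in\mathcal F_t$. Outside $\mathcal G$ we have $\|\tilde K_t-K(\theta)\|_0\ge C_K\varepsilon$, so
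$$\mathbb P(\mathcal G^c)\le\frac{q(t)}{C_K^2\varepsilon^2\sqrt T}\to0.$$

Fix data in $\mathcal G$. Let $\partial_\Delta$ denote differentiation in $\theta$ along $(\Delta\bar K_t,\Delta)$, which is now a fixed direction. Define $\Psi(\theta)\in\mathbb R^{n\times k}$ by $\operatorname{Tr}(\Delta^\top\Psi)=\partial_\Delta\log f$. From $\int\partial_\Delta\partial_{\Delta'}f=0$ we obtain
$$\mathbb E_t\big[\operatorname{Tr}(\Delta^\top\Psi)\operatorname{Tr}(\Delta'^\top\Psi)\big]=\operatorname{Tr}(\Delta^\top W^{-1}\Delta'\Lambda_t)-\mathbb E_t[\partial_\Delta\partial_{\Delta'}\log\mu_\varepsilon].$$
The exponent $4$ in the prior makes all terms integrable. Put $J=\mathbb E_t\|\nabla^2\log\mu_\varepsilon\|$, so that $\mathbb EJ=O(\varepsilon^{-2})$ by scaling. For each fixed symmetric $Y$,
$$\mathbb E_t[\Psi^\top Y\Psi]=\operatorname{Tr}(YW^{-1})\Lambda_t+O(J).\tag{6.1}$$

Set
$$E=K(\theta)-\kappa_t,\qquad V=(\Lambda_tH_0+\delta\sqrt T\,I)^{-1},\qquad Z=-V\Psi^\top WP_0F_0.$$
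Since $V=T^{-1/2}H_0^{-1/2}(M_t+\delta I)^{-1}H_0^{1/2}$, we have
$$\|V\|=O(T^{-1/2}),\qquad \operatorname{Tr}(H_0V\Lambda_tV^\top)\le\operatorname{Tr}V.$$
Applying (6.1) with $Y=WP_0F_0S_0F_0^\top P_0W$ gives
$$\mathbb E_t\|Z\|_0^2\le c_0\operatorname{Tr}V+O(J/T).\tag{6.2}$$

Next, $\langle E,Z\rangle_0=-\operatorname{Tr}(U^\top\Psi)$, where $U(\theta)=WP_0F_0S_0E^\top H_0V$. On $\mathcal G$ we have $\bar K_t=K_0+O(\varepsilon)$, so Lemma 2.2 gives
$$\partial_\Delta U=(WP_0F_0S_0F_0^\top P_0)\,\Delta V+O(\varepsilon T^{-1/2}|\Delta|).$$
By integration by parts, $\mathbb E_t\langle E,Z\rangle_0$ is the posterior mean of the trace of the linear map $\Delta\mapsto\partial_\Delta U$. Hence
$$\mathbb E_t\langle E,Z\rangle_0=c_0\operatorname{Tr}V+O(\varepsilon T^{-1/2}).\tag{6.3}$$

Insert (6.2) and (6.3) into $\|E\|_0^2\ge2\langle E,Z\rangle_0-\|Z\|_0^2$ and integrate over $\mathcal G$. This gives
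$$p(t)\ge c_0\,\mathbb E\Big[\mathbf 1_{\mathcal G}\operatorname{Tr}\big[(M_t+\delta I)^{-1}\big]\Big]-O(\varepsilon)-O(\varepsilon^{-2}T^{-1/2}).$$
Both errors tend to zero. The trace is at most $k/\delta$, so the indicator can be removed. ∎

#### 6.2.4. Proof of Lemma 3.4

Condition on $\theta$ and the start of the epoch, and let $x$ be its initial state. By compactness, the powers of $A-BG$ decay at a uniform exponential rate. Thus $(z_t,w_t)$ is a Gaussian process whose mean is exponentially small times $|x|$ and whose covariances decay exponentially. The second moment of $z_t$ approaches $\operatorname{diag}(S_{G,\Sigma},I)$ exponentially, with prefactor $C(1+|x|^2)$. This gives the bound on the states and (3.7).

The entries of
$$\frac1m\sum z_tz_t^\top-\operatorname{diag}(S_{G,\Sigma},I)\qquad\text{and}\qquad\frac1m\sum w_tz_t^\top$$
are Gaussian polynomials of degree at most two, with $L^2$ norm at most $C(1+|x|^2)m^{-1/2}$. All $L^r$ norms are equivalent on such polynomials. Integrating over $x$ gives the two $O_*(m^{-1/2})$ bounds.

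Since $S_{G,\Sigma}\succeq W$, the estimate is set to zero with probability $O(m^{-r})$ for every $r$. Otherwise its error is $(m^{-1}\sum w_tz_t^\top)(m^{-1}\sum z_tz_t^\top)^{-1}$, and the inverse is bounded. Replacing that inverse by $\operatorname{diag}(S_{G,\Sigma}^{-1},I)$ gives (3.6). ∎

### 6.3. Proofs in Section 5

#### 6.3.1. Proof of Lemma 5.2

*General policies.* Let $s=t_{j-1}$ and $t=t_j$. Both $\tilde K_s$ and $\tilde K_t$ are $\mathcal F_t$-measurable, so
$$\sqrt T\,\mathbb E\|\tilde K_s-\kappa_t\|_0^2=q(s)-p(t),\qquad\sqrt T\,\mathbb E\|\tilde K_t-\kappa_t\|_0^2=q(t)-p(t).$$
Young's inequality gives
$$\|\tilde K_s-\kappa_t\|_0^2\le(1+\beta h)\|\tilde K_t-\kappa_t\|_0^2+\Big(1+\frac1{\beta h}\Big)\|\tilde K_t-\tilde K_s\|_0^2.$$
Apply (3.5), in which $ab/(a-b)=\rho^{j-1}/h$, and let $T\to\infty$. After multiplication by $\rho^{j/2}$,
$$\sqrt\rho\,q_{j-1}-p_j\le(1+\beta h)(q_j-p_j)+\rho\Big(h+\frac1\beta\Big)\big(\ell_j-\rho^{-1/2}\ell_{j-1}\big).$$
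All three sequences are bounded by $\alpha$. Take Cesàro means, use $\rho^{\pm1/2}=1\pm h/2+O(h^2)$, and divide by $h$:
$$\beta\bar p\le\Big(\beta-\frac12\Big)\bar q+\frac{\bar\ell}{2\beta}+O(h).$$
With $\beta=5/2$, this reads $\bar q\ge\frac54\bar p-\frac1{10}\bar\ell-O(h)$. The first claim follows from (5.2).

*Centered policies.* The variables $\xi_r=u_r+\kappa_rx_r$ are martingale differences. Also $\xi_r=\mathbb E[u_r+K(\theta)x_r\mid\mathcal F_r,u_r]$. By Jensen's inequality, $\sum_{r<t_j}\mathbb E|\xi_r|^2=O(\sqrt T)$ for fixed $j$. Writing $K=K(\theta)$, the definition of the fitted gain gives
$$(\bar K_{t_j}-K)X_{t_j}=(\bar K_{t_0}-K)X_{t_0}+\sum_{t_0\le r<t_j}(\kappa_r-K)x_rx_r^\top-\sum_{t_0\le r<t_j}\xi_rx_r^\top.$$

Let $\mathcal A$ be the event that the bounds of Lemma 3.2 hold at $t_0,\dots,t_j$. Multiply the identity by $X_{t_j}^{-1}$, and measure each term in the norm $T^{1/4}(\mathbb E\mathbf 1_{\mathcal A}\|\cdot\|_0^2)^{1/2}$. We let $T\to\infty$ and then $\eta\downarrow0$. Below, $C$ does not depend on $j$ or $\rho$.

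- The first term has norm at most $C\rho^{-j}$, by (3.1) and (5.1).
- The last term vanishes. On $\mathcal A$ its sum equals the martingale $\sum\xi_rx_r^\top\mathbf 1\{|x_r|^2\le\eta T\}$, whose second moment is $O(\eta T^{3/2})$.
- In the middle term, replace $\kappa_r$ by $\kappa_{t_i}$ for $t_i\le r<t_{i+1}$. The term becomes $\sum_{i<j}\varpi_{j-i}(\kappa_{t_i}-K)$ in the limit, where $\varpi_l=h\rho^{1-l}$. By Doob's inequality, the error from block $i$ is at most $C\varpi_{j-i}(p(t_i)-p(t_{i+1}))^{1/2}$.

Since $\kappa_{t_i}-K=O(\varepsilon)$ and $\mathbb P(\mathcal A^c)=O(T^{-1/2})$, the indicator can be removed from the main sum. The martingale property gives
$$\sqrt T\,\mathbb E\langle\kappa_{t_i}-K,\kappa_{t_{i'}}-K\rangle_0=p(t_{i\vee i'}).$$
Therefore (3.1) and (5.1) imply $\alpha\ge\ell_j+(\sqrt{\hat q_j}-e_j)_+^2$, where
$$\hat q_j=\sum_{i,i'<j}\varpi_{j-i}\varpi_{j-i'}\,\rho^{(j-(i\vee i'))/2}\,p_{i\vee i'},$$
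$$e_j=C\rho^{-3j/4}+C\sum_{i<j}h\rho^{-3(j-i)/4}\big(p_i-\rho^{-1/2}p_{i+1}\big)^{1/2}.$$

The $\hat q_j$ are bounded uniformly in $j$ and $\rho$. Their Cesàro limit is $\bar p$ times the sum
$$\sum_{l,l'\ge1}\varpi_l\varpi_{l'}\rho^{(l\wedge l')/2}\ \longrightarrow\ \int_0^\infty\!\!\int_0^\infty e^{-s-s'+(s\wedge s')/2}\,ds\,ds'=\frac43\qquad(\rho\downarrow1).$$
By Jensen's inequality, the Cesàro means of $e_j$ have upper limit at most $C((1-\rho^{-1/2})\bar p)^{1/2}=O(\sqrt h)$. Averaging $\alpha\ge\ell_j+\hat q_j-2e_j\sqrt{\hat q_j}$ proves the second claim. ∎

#### 6.3.2. Proof of Lemma 5.3

*Step 1: moment bounds.* We have
$$G_{j+1}=(1-\beta h)G_j+\beta h\hat K_j.\tag{6.4}$$
So $G_j$ stays in the convex hull of $K(\Theta)$, and $K^{(j)}=\beta\hat K_j-(\beta-1)G_j$ is covered by (5.3). Also $\Sigma_j=O(t_j^{-1/2})$. Hence the states are $O_*(1)$ and Lemma 3.4 applies to every epoch.

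Put
$$U_j=\bar F_j-(A-BG_j),\qquad V_j=\hat F_j-(A-BK^{(j)}),\qquad V'_j=\hat L_j-B\Sigma_j^{1/2}.$$
Then $V_j$ and $V'_j$ are $O_*(t_j^{-1/2})$. The recursion $U_{j+1}=\rho^{-1}U_j+hV_j$ gives the same bound for $U_j$.

Since $\bar F_j-\hat F_j=BE_j+U_j-V_j$, the normalized error of $b_j$ factors as
$$\chi_j:=W^{-1/2}(b_j-B)\Gamma_j^{1/2}=Y_jO_j,$$
where
$$Y_j=\Big(\sqrt{ht_j}\,W^{-1/2}(U_j-V_j)\hat S_j^{1/2},\ \ \sqrt{m_j}\,W^{-1/2}V_j',\ \ Z_j\Big),$$
$$O_j=\begin{pmatrix}\sqrt{ht_j}\,\hat S_j^{1/2}E_j^\top\Omega_j^{-1}\\ \sqrt{m_j}\,\Sigma_j^{1/2}\Omega_j^{-1}\\ (\Gamma_j^{-1}-\Omega_j^{-1})^{1/2}\end{pmatrix}\Gamma_j^{1/2}.$$
The matrix $O_j$ is $\mathcal F_{t_j}$-measurable, and $O_j^\top O_j=I$ by the definition of $\Omega_j$. Hence $b_j-B=O_*(t_j^{-1/4})$.

The update of $\hat B_j$ now gives $\Delta_j:=\hat B_j-B=O_*(t_j^{-1/4})$. Before projection, the error of $\hat\theta_j$ is $(U_j+\Delta_jG_j,\Delta_j)$. Thus $\hat\theta_j-\theta$ is $O_*(t_j^{-1/4})$, and by (6.4) so is $G_j-K$. Almost surely $\theta$ is interior to $\Theta$, so the projection is inactive with probability tending to one. By Lemma 2.2,
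$$\hat K_j-K=H^{-1}\Delta_j^\top PF+o_{\mathbb P}(t_j^{-1/4}).\tag{6.5}$$

*Step 2: asymptotic independence.* Let $\omega_j$ be any tight sequence of random vectors that are functions of $B$ and the history $\mathcal F_{t_j}$. We claim that, in every subsequential limit in law of $(\theta,\omega_j,Y_j)$, the last component is standard Gaussian and independent of the first two.

Step 1 and Lemma 3.4 give $X_{t_j}/t_j\to S$ in probability, and
$$(V_j,V'_j)=\frac1{m_j}\sum_{t_j\le t<t_{j+1}}w_t\big(x_t^\top S^{-1},\zeta_t^\top\big)+O_*(t_j^{-3/4}).$$
For $i<j$ we have $h\rho^{i+1-j}/m_i=(1+O(1/t_i))/t_j$. The recursion for $U_j$ therefore yields
$$U_j=t_j^{-1/2}\,\Xi_jS^{-1}+O_*(t_j^{-3/4}),\qquad\Xi_j=t_j^{-1/2}\sum_{t<t_j}w_tx_t^\top.$$

We use the martingale central limit theorem [7, Corollary 3.1]: a martingale array satisfying the Lindeberg condition, whose conditional covariance converges in probability to a constant, is asymptotically Gaussian. We apply it for fixed $\theta$, and Step 1 supplies the Lindeberg condition. It shows that $W^{-1/2}\Xi_jS^{-1/2}$ and $\sqrt{m_j}W^{-1/2}(V_jS^{1/2},V'_j)$ are each asymptotically standard Gaussian.

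For the second matrix, the theorem also applies after conditioning on any events in $\mathcal F_{t_j}$ with probabilities bounded below. That matrix is therefore asymptotically independent of $(\theta,\omega_j,\Xi_j)$.

It remains to separate $\Xi_j$ from $(\theta,\omega_j)$. For $A'\in\mathbb R^{n\times n}$, the likelihood ratio on $\mathcal F_{t_j}$ of $(A+A'/\sqrt{t_j},B)$ to $(A,B)$ is
$$\mathcal L_j=\exp\Big(\operatorname{Tr}(A'^\top W^{-1}\Xi_j)-\tfrac12\operatorname{Tr}(A'^\top W^{-1}A'X_{t_j}/t_j)\Big).$$
This shift does not change $\omega_j$ as a function of $B$ and the history. For bounded continuous $\varphi$ and $\psi$, a change of variables in $A$ and the $L^1$ continuity of translations of $\psi\mu_\varepsilon$ give
$$\mathbb E[\mathcal L_j\varphi(\omega_j)\psi(\theta)]=\mathbb E[\varphi(\omega_j)\psi(\theta)]+o(1).$$
The $\mathcal L_j$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. Every subsequential limit $(\theta,\omega,\Xi)$ thus satisfies
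$$\mathbb E\big[\exp\operatorname{Tr}(A'^\top W^{-1}\Xi)\,\big|\,\theta,\omega\big]=\exp\big(\tfrac12\operatorname{Tr}(A'^\top W^{-1}A'S)\big)\quad\text{for all }A'.$$
Hence $W^{-1/2}\Xi S^{-1/2}$ is standard Gaussian and independent of $(\theta,\omega)$. The claim follows because $\hat S_j\to S$, $ht_j(1/t_j+1/m_j)\to1$, and $Z_j$ is fresh.

Apply the claim with $\omega_j=(O_j,\chi_{j-1},\dots,\chi_{j-l})$, and recall that $O_j^\top O_j=I$. Induction on $l$ shows that $(\chi_{j-l},\dots,\chi_j)$ converges in law to independent standard Gaussian matrices, independent of $\theta$.

*Step 3: the limiting recursion.* Put $r=\rho^{-1/4}$ and $g_j=a_j-y_j$. The update of $\hat B_j$, together with (6.4) and (6.5), gives
$$a_{j+1}=ra_j+\sqrt{\frac{1-r^2}\lambda}\ \chi_j^\top W^{1/2}PFS^{1/2}+o_{\mathbb P}(1),$$
$$g_{j+1}=r^{-1}\big[(1-\beta h)g_j+\beta ha_j\big]+o_{\mathbb P}(1).$$
The sequences are tight, and both $r$ and $(1-\beta h)/r$ lie in $[0,1)$. Iterate $l$ times, let $j\to\infty$, and then let $l\to\infty$. By Step 2, $(\theta,a_j,g_j)$ converges in law to $(\theta,a,g)$, where $(a,g)$ given $\theta$ has the stationary Gaussian law of this recursion.

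Given $\theta$, the rows of the limiting noise $\chi^\top W^{1/2}PFS^{1/2}$ are independent with covariance $N$. So different rows of $(a,g)$ are independent, and all covariances within a row are scalar multiples of $N/\lambda$. In these units $\operatorname{Var}a=1$, and
$$\operatorname{Cov}(a,g)=(1-\beta h)\operatorname{Cov}(a,g)+\beta h.$$
Thus $\operatorname{Cov}(a,g)=1$, so $y=a-g$ is independent of $a$ given $\theta$. With $v=\operatorname{Var}y$, the recursion for $g$ gives $1+v=\sqrt\rho\,\big(1+(1-\beta h)^2v\big)$. This is the stated value of $v$. ∎
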